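# Curvature and the solution selected by slow Hessian Riemannian gradient flows with the inverse barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which optimal solution is reached by the barrier-gradient flow of Alvarez and López. In this flow a constraint $x\in\overline C$ is built into a Hessian metric, and further inequalities are penalized by the inverse barrier with a vanishing weight $r(t)$. We treat nondegenerate programs with a linear or convex quadratic objective and a semialgebraic set $\overline C$, in which the inequalities active on the whole optimal set are affine and have positive multipliers. The kernel of the metric may grow at most logarithmically at the boundary.

For smooth weights with $t^2\ddot r/r$ bounded and $-t\dot r/r\to\kappa\in[0,1)$, we prove that the trajectories approach the minimizers of a convex function on the optimal set. This function involves $\kappa$, but neither the kernel nor the starting point. For a linear objective it is $B+(1-\kappa)\Sigma$, where $B$ is the barrier of the remaining inequalities and $\Sigma$ measures the curvature of $\overline C$. The central path selects a minimizer of $B+\Sigma$ instead. For a linear program on the three-dimensional second-order cone, it follows that no weight $(t+1)^{-\kappa}$ with $0<\kappa<1$ leads to the limit of the central path. In that example, and within our class of slow weights, the trajectories converge if and only if $r$ is regularly varying. We also identify the solution selected by the exact proximal algorithm with geometrically growing stepsizes.

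## 1 Introduction

This paper concerns convex programs

$$(P)\qquad v=\min\{f(x)\mid Ax=b,\ x\in\overline C,\ g_j(x)\le 0,\ j\in I\}$$

whose optimal set $S$ may contain more than one point. Here $C\subset\mathbb R^n$ is open and convex, $A\in\mathbb R^{m\times n}$ has rank $m$, the set $I$ is finite, and $f$ and the $g_j$ are convex and $\mathcal C^2$. Write $\mathcal A=\{x\mid Ax=b\}$ and $K=\mathcal A\cap\overline C$. The inverse barrier method replaces $f$ with

$$f_\varepsilon(x)=f(x)-\varepsilon^2\sum_{j\in I}\frac1{g_j(x)},\tag{1}$$

taken to be $+\infty$ unless all $g_j(x)<0$. We call $r=\varepsilon^2$ the *weight*. By the *central path* we mean a curve $x(\varepsilon)$ of minimizers of $f_\varepsilon$ on $K$.

Consider first the Euclidean steepest descent method for $f_{\varepsilon(t)}$, with $\varepsilon(t)\to0$. Attouch and Cominetti [6] showed, under strong convexity and finite length assumptions, that if the parameter of an approximation scheme vanishes slowly enough, then every trajectory has the same limit as the path of minimizers. See [5, 11] for further results of this kind, [13] for the proximal algorithm, and [7, 14] for other convergence theorems on penalty schemes.

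Alvarez and López [3] replaced the Euclidean metric with the one defined by the Hessian of a kernel $h$ such that $C=\operatorname{int}(\operatorname{dom}h)$, following [2]. Their *barrier-gradient flow* can be written as

$$(B\text{-}GF)\qquad \frac d{dt}\nabla h(u(t))+\nabla f_{\varepsilon(t)}(u(t))\in\operatorname{Im}A^\top,\qquad Au(t)=b,\qquad u(0)=u^0.$$

They proved that $f(u(t))\to v$, and left the convergence of $u(t)$ open. In an experiment on the positive orthant, they observed that a slow weight seems to steer the trajectories to the optimal point with the smallest penalty, as the Euclidean theory would suggest.

Our question is whether slow weights all select the same solution. When $\overline C$ is curved, they need not. Take the linear program

$$\min\Big\{x_1-x_2+x_3\ \Big|\ x_1\ge\sqrt{x_2^2+x_3^2},\ \ -x_3\le0,\ \ x_1+x_2-1\le0\Big\},\tag{2}$$

with the second-order cone handled by the metric and the two linear inequalities by the barrier. The optimal set is the segment $\{\frac s2(1,1,0)\mid 0\le s\le1\}$, and the central path converges to its midpoint. For $r(t)=(t+1)^{-\kappa}$ with $0<\kappa<1$, every trajectory of $(B\text{-}GF)$ converges instead to the point

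$$s=\frac{\sqrt{1-\kappa}}{1+\sqrt{1-\kappa}}.\tag{3}$$

This holds for every kernel of at most logarithmic growth, including both kernels used in [3] on this cone. There are also decreasing convex weights for which no trajectory converges.

Formula (3) is an instance of a selection theorem for linear or convex quadratic objectives on semialgebraic sets. The theorem requires nondegeneracy, and it requires the inequalities active on all of $S$ to be affine with positive multipliers. Informally, near a curved boundary the position of $u(t)$ is governed by the time average of the past gradients. Averaging enlarges a term of order $r$ by the factor $1/(1-\kappa)$ and a term of order $\varepsilon$ by $1/(1-\kappa/2)$, while it leaves constant terms unchanged. This shifts the balance that determines the selected point.

To our knowledge, no selection theorem was previously available for $(B\text{-}GF)$. Convergence of autonomous Hessian flows is studied in [2, 12, 15]. The classical Fejér argument needs a continuity property of the Bregman divergence which, among compact domains, holds only on polytopes [17]; we do not use this property. Bolte and Pauwels [9] obtained a nonconvergent autonomous flow from a specially constructed kernel, whereas (2) has linear data and standard kernels. Berthier and Pillaud-Vivien [8] showed that the kernel disappears from an autonomous flow when the starting point tends to the boundary. A similar effect occurs here at large times. Selection by rescaled epi-limits goes back to work such as [4], and our curvature function is a version of the "sigma term" of second-order optimality theory [10].

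Section 2 gives the hypotheses, defines the curvature function and locates the limit of the central path. The main theorem is proved in Section 3, and its proximal counterpart in Section 4. Section 5 treats polyhedra, the second-order cone and the semidefinite cone. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Hypotheses

Throughout, $M$ denotes a positive constant that may change from line to line. On the kernel we assume

$$(H_h)\quad\begin{cases}(a)\ \ h\text{ is closed and convex, } C=\operatorname{int}(\operatorname{dom}h),\text{ and }\|\nabla h\|\to\infty\text{ at every point of }\partial C.\\ (b)\ \ \nabla^2h\text{ exists, is positive definite and is locally Lipschitz on }C.\\ (c)\ \ \text{On each bounded subset of }C,\ \ h(x)\le M\big(1+\log^+(1/\operatorname{dist}(x,\partial C))\big).\end{cases}$$

Conditions (a) and (b) are those of [3]. Condition (c) holds for all six kernels in [3, Example 2.1], for $-\log\det$, and for the matrix entropy. We write $D_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle\ge0$.

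The local decay exponent of the weight is

$$\kappa(t)=-t\dot r(t)/r(t)=-2t\dot\varepsilon(t)/\varepsilon(t).\tag{4}$$

Our class of slow parameterizations is given by

$$(H_\varepsilon)\quad\begin{cases}(a)\ \ \varepsilon\text{ is }\mathcal C^2,\text{ positive and nonincreasing, and }\varepsilon(t)\to0.\\ (b)\ \ \limsup_{t\to\infty}\kappa(t)<1,\text{ and }t^2\ddot\varepsilon(t)/\varepsilon(t)\text{ is bounded.}\end{cases}$$

Since $t\dot\kappa=\kappa+\kappa^2/2-2t^2\ddot\varepsilon/\varepsilon$, the exponent is a Lipschitz function of $\log t$. Hence $\kappa(t)$ converges to a number $\kappa$ if and only if $r$ is *regularly varying* with index $-\kappa$, that is, $r(ct)/r(t)\to c^{-\kappa}$ for all $c>0$.

Let $\mathcal F^0=\{x\in\mathcal A\cap C\mid g_j(x)<0,\ j\in I\}$. Let $J$ be the set of indices $j$ such that $g_j$ vanishes on all of $S$, and put $Y(x)=(-g_j(x))_{j\in J}$. We assume

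$$(H_P)\quad\begin{cases}(a)\ \ S\text{ is nonempty and bounded, and }\mathcal F^0\neq\emptyset.\\ (b)\ \ f\text{ is linear or convex quadratic, }\overline C\text{ is semialgebraic, and }Y\text{ is affine.}\\ (c)\ \ \text{There is }\mu\in\mathbb R^J\text{ with all }\mu_j>0\text{ such that }f-\langle\mu,Y\rangle\ge v\text{ on }K.\\ (d)\ \ \text{There is a bounded map }\xi\text{ from a neighborhood of }0\in\mathbb R^J\text{ into }K\text{ such that}\\ \qquad Y(\xi(y))=y\ \text{ and }\ f(\xi(y))\le v+\langle\mu,y\rangle+M\|y\|^2.\end{cases}$$

The functions $g_j$ with $j\notin J$ may be nonlinear, and $J$ may be empty.

**Remark 2.1.** Given (a)–(c), condition (d) follows from the usual primal nondegeneracy [1] at a single point $a\in S$. Indeed, suppose that a $\mathcal C^2$ manifold $\mathcal M\subset\overline C$ passes through $a$, and that $x\mapsto(Ax-b,Y(x))$ is a submersion of $\mathcal M$ at $a$. For the semidefinite cone, $\mathcal M$ is a manifold of fixed rank. The implicit function theorem gives a $\mathcal C^2$ map $\xi$ into $\mathcal M\cap\mathcal A$ with $\xi(0)=a$ and $Y(\xi(y))=y$. The $\mathcal C^2$ function $f(\xi(y))-v-\langle\mu,y\rangle$ is nonnegative and vanishes at $0$, so it is $O(\|y\|^2)$.

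Under these hypotheses, [3, Theorem 3.1] shows that for every $u^0\in\mathcal F^0$ the flow has a unique $\mathcal C^1$ solution $u:[0,\infty)\to\mathcal F^0$. This solution is bounded, and its cluster points belong to $S$.

### 2.2 The curvature function

By averaging points of $S$, choose $a^0\in S$ with $g_j(a^0)<0$ for all $j\notin J$. Define

$$B(x)=-\sum_{j\notin J}\frac1{g_j(x)},\qquad L(x)=\langle\nabla f(a^0),x-a^0\rangle-\langle\mu,Y(x)\rangle,\qquad Q(x)=(\nabla^2f)^{1/2}(x-a^0),$$

where $B(x)=+\infty$ unless $g_j(x)<0$ for all $j\notin J$. Then

$$f=v+\langle\mu,Y\rangle+L+\tfrac12\|Q\|^2.\tag{5}$$

Since $a^0$ minimizes $f-\langle\mu,Y\rangle$ on $K$, we have $L\ge0$ on $K$. Thus $S$ consists of the feasible points at which $L$, $Y$ and $Q$ vanish.

Put $\eta_j=\mu_j^{-1/2}$ and $c_0=2\sum_{j\in J}\sqrt{\mu_j}$. For $y>0$ let

$$\Theta(y)=\sum_{j\in J}\Big(\mu_jy_j+\frac1{y_j}-2\sqrt{\mu_j}\Big)=\sum_{j\in J}y_j\Big(\frac1{y_j}-\sqrt{\mu_j}\Big)^2 .$$

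This function is convex and nonnegative, and $\Theta(y)\to0$ if and only if $y\to\eta$. We use the rescaled coordinates

$$\zeta_\varepsilon(x)=(x,y,q),\qquad y=Y(x)/\varepsilon,\qquad q=Q(x)/\varepsilon .$$

By (5), we have the exact decomposition

$$f_\varepsilon(x)=v+c_0\varepsilon+\varepsilon^2E_\varepsilon(x),\qquad E_\varepsilon(x)=\frac{L(x)}{\varepsilon^2}+\frac{\Theta(y)}\varepsilon+\frac12\|q\|^2+B(x).\tag{6}$$

All four terms of $E_\varepsilon$ are nonnegative on $K$.

Fix $\delta>0$ such that $B$ is bounded on the closed ball of radius $3\delta$ about $a^0$. By convexity,

$$\langle\nabla B(x),a^0-x\rangle\le M-B(x)-3\delta\|\nabla B(x)\|\qquad(x\in\operatorname{dom}B).\tag{7}$$

Replacing $\xi(y)$ with $(1-s)a^0+s\xi(y/s)$ for a small fixed $s>0$, we may assume that

$$\|\xi(y)-a^0\|\le\delta,\qquad Y(\xi(y))=y,\qquad L(\xi(y))+\|Q(\xi(y))\|^2\le M\|y\|^2.\tag{8}$$

Now let $\sigma_\varepsilon(\zeta)=L(x)/\varepsilon^2$ if $\zeta=\zeta_\varepsilon(x)$ with $x\in K$, and $\sigma_\varepsilon(\zeta)=+\infty$ otherwise. Recall [18, Chapter 7] that $\sigma_\varepsilon$ *epi-converges* to $\sigma$ if the following holds for all $\varepsilon_k\to0$ and all $\zeta$. Every sequence $\zeta_k\to\zeta$ satisfies $\liminf\sigma_{\varepsilon_k}(\zeta_k)\ge\sigma(\zeta)$, and some such sequence, called a recovery sequence, satisfies $\sigma_{\varepsilon_k}(\zeta_k)\to\sigma(\zeta)$.

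**Lemma 2.2.** *As $\varepsilon\to0$, the functions $\sigma_\varepsilon$ epi-converge to a closed proper convex function $\sigma\ge0$, with $\sigma(x,sy,sq)=s^2\sigma(x,y,q)$ for $s>0$. Moreover,*

$$(z,\nu,\pi)\in\partial\sigma(x,y,q)\quad\Longrightarrow\quad\langle\nu,y\rangle+\langle\pi,q\rangle=2\sigma(x,y,q).\tag{9}$$

*The function $(x,q)\mapsto\sigma(x,\eta,q)+B(x)$ is finite somewhere, and it is finite only if $x\in S$.*

*Proof.* The epigraphs of the $\sigma_\varepsilon$ are closed and convex, and they share the point $(a^0,0,0,0)$. The distance from any fixed point to $\operatorname{epi}\sigma_\varepsilon$ is therefore a bounded semialgebraic function of $\varepsilon$, so it has a limit at $0$. Hence the inner and outer limits of the epigraphs coincide, which is epi-convergence.

Homogeneity follows from $\sigma_\varepsilon(x,sy,sq)=s^2\sigma_{s\varepsilon}(x,y,q)$. A subgradient then satisfies $(s^2-1)\sigma(x,y,q)\ge(s-1)(\langle\nu,y\rangle+\langle\pi,q\rangle)$ for all $s>0$, which gives (9).

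If $\sigma(x,y,q)<\infty$, then $x\in K$ and $L$, $Y$, $Q$ vanish at $x$. If also $B(x)<\infty$, then $x\in S$. Finally, (8) shows that $\sigma+B$ is finite at any cluster point of the bounded family $\zeta_\varepsilon(\xi(\varepsilon\eta))$. □

We call $\Sigma(x,q)=\sigma(x,\eta,q)$ the *curvature function*. It is the rescaled cost of moving inside $K$, from $x$, to the distance from the active constraints that the barrier imposes. For $\alpha,\beta>0$ set

$$\Phi_{\alpha,\beta}(x,q)=\Sigma(x,q)+\frac{B(x)}\alpha+\frac{\|q\|^2}{2\beta},\qquad S_{\alpha,\beta}=\{x\mid(x,q)\in\operatorname{Argmin}\Phi_{\alpha,\beta}\text{ for some }q\}.\tag{10}$$

By Lemma 2.2, $\Phi_{\alpha,\beta}$ is closed, proper, convex and coercive. Hence $S_{\alpha,\beta}$ is a nonempty subset of $S$. It is a singleton if $B$ is strictly convex on $S\cap\operatorname{dom}B$.

When $f$ is linear, $Q=0$ and the variable $q$ disappears. We then write $\Sigma(x)$ and $S_\alpha=\operatorname{Argmin}(B+\alpha\Sigma)$.

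### 2.3 The limit of the central path

**Proposition 2.3.** *Assume $(H_P)$. Let $\varepsilon_k\to0$, and let $x^k\in K$ satisfy $f_{\varepsilon_k}(x^k)\le\inf_Kf_{\varepsilon_k}+o(\varepsilon_k^2)$. Then $\{x^k\}$ is bounded and its cluster points belong to $S_{1,1}$.*

*Proof.* Let $(a,\bar q)$ minimize $\Phi_{1,1}$, and let $\zeta_{\varepsilon_k}(a^k)$ be a recovery sequence for $(a,\eta,\bar q)$. Put $e_k=Y(a^k)/\varepsilon_k-\eta$ and $s_k=\|e_k\|+1/k$. For large $k$, the point

$$\tilde a^k=(1-s_k)a^k+s_k\,\xi\big(\varepsilon_k[\eta-(1-s_k)e_k/s_k]\big)$$

belongs to $K$ and satisfies $Y(\tilde a^k)=\varepsilon_k\eta$. By (8), $E_{\varepsilon_k}(\tilde a^k)\to\min\Phi_{1,1}$. Therefore $\limsup E_{\varepsilon_k}(x^k)\le\min\Phi_{1,1}$.

It follows from (6) that $Y(x^k)/\varepsilon_k\to\eta$ and that $Q(x^k)/\varepsilon_k$ and $f(x^k)$ are bounded. By $(H_P)(a)$, the sequence $\{x^k\}$ is bounded. At any cluster point $(x,\eta,q)$ of $\zeta_{\varepsilon_k}(x^k)$, the liminf inequality gives $\Phi_{1,1}(x,q)\le\min\Phi_{1,1}$. □

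## 3 Asymptotic selection and convergence of the trajectories

Along a trajectory, write $(u(t),y(t),q(t))=\zeta_{\varepsilon(t)}(u(t))$. Define $p=(z,\nu,\pi)$ by

$$z(t)=-\frac1{tr(t)}\int_0^tr\nabla B(u)\,ds,\qquad\nu(t)=-\frac1{t\varepsilon(t)}\int_0^t\nabla\Theta(y)\,ds,\qquad\pi(t)=-\frac1{t\varepsilon(t)}\int_0^t\varepsilon q\,ds.\tag{11}$$

**Theorem 3.1.** *Assume $(H_P)$, $(H_h)$ and $(H_\varepsilon)$, and let $u$ solve $(B\text{-}GF)$ with $u^0\in\mathcal F^0$.*

*(i) As $t\to\infty$, we have $y(t)\to\eta$, and $q(t)$, $p(t)$ and $B(u(t))$ stay bounded. Every cluster point $(\bar\zeta,\bar p)$ of $(\zeta_{\varepsilon(t)}(u(t)),p(t))$ satisfies $\bar p\in\partial\sigma(\bar\zeta)$.*

*(ii) If $\kappa(t)\to\kappa$, then every cluster point of $u(t)$ belongs to*

$$S_{1-\kappa,\;1-\kappa/2}.$$

*In particular, when this set is a singleton, $u(t)$ converges to a point that depends on neither $h$ nor $u^0$.*

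*(iii) Suppose that $f$ is linear and that the sets $S_\alpha$, $0<\alpha\le1$, are pairwise disjoint. If $u(t)$ converges, then $\kappa(t)$ converges.*

The kernel enters the estimates through the following lemma, which we also use in Section 4. For arbitrary $t\ge2$, $\varepsilon\in(0,1]$ and $p=(z,\nu,\pi)$, put $\omega=(\log t)/(t\varepsilon^2)$ and

$$\psi=\sup_{x\in\mathcal A\cap C}\Big\{\langle p,\zeta_\varepsilon(x)\rangle-\langle\nu,\eta\rangle-\frac{L(x)}{\varepsilon^2}-\frac{D_h(x,u^0)}{t\varepsilon^2}\Big\}.\tag{12}$$

**Lemma 3.2.** *(a) For each $N>0$ there is a constant $M_N$ such that, whenever $\varepsilon$ and $\omega$ are small enough,*

$$\psi-\langle z,a^0\rangle\ge N\|\nu\|-2\delta\|z\|-M_N(1+\|\pi\|)\qquad\text{for all }p.$$

*(b) Consider a sequence of triples $(t,\varepsilon,p)$ for which the supremum (12) is attained at points $u$. Suppose that $\varepsilon\to0$, $\omega\to0$, $p\to\bar p$ and $\zeta_\varepsilon(u)\to\bar\zeta$. Then*

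$$\bar p\in\partial\sigma(\bar\zeta),\qquad L(u)/\varepsilon^2\to\sigma(\bar\zeta),\qquad\psi+\langle\nu,\eta\rangle\to\sigma^*(\bar p),$$

*where $\sigma^*$ is the Fenchel conjugate of $\sigma$.*

*Proof.* Let $x$ range over a bounded subset of $K$. The point $x'=x+(u^0-x)/t$ lies in $\mathcal A\cap C$, at distance at least $\operatorname{dist}(u^0,\partial C)/t$ from $\partial C$. By $(H_h)(c)$, $D_h(x',u^0)\le M\log t$. Passing from $x$ to $x'$ changes $\zeta_\varepsilon$ and $L/\varepsilon^2$ by at most $M\omega$. Hence

$$\psi\ge\langle p,\zeta_\varepsilon(x)\rangle-\langle\nu,\eta\rangle-L(x)/\varepsilon^2-M\omega(1+\|p\|).\tag{13}$$

For (a), take $x=\xi\big(\varepsilon[\eta+(N+1)\nu/\|\nu\|]\big)$, with $0/0=0$. Then use (8) and require $M\omega\le\min\{1,\delta\}$.

For (b), apply (13) to recovery sequences for the points of $\operatorname{dom}\sigma$. This gives $\liminf(\psi+\langle\nu,\eta\rangle)\ge\sigma^*(\bar p)>-\infty$. On the other hand, $D_h\ge0$ gives

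$$\psi+\langle\nu,\eta\rangle\le\langle p,\zeta_\varepsilon(u)\rangle-L(u)/\varepsilon^2.$$

The upper limit of the right-hand side is at most $\langle\bar p,\bar\zeta\rangle-\sigma(\bar\zeta)\le\sigma^*(\bar p)$. So both sides converge to $\sigma^*(\bar p)$, and equality holds in Fenchel's inequality. □

*Proof of Theorem 3.1.* All estimates below are for large $t$. By $(H_\varepsilon)$, we then have $0\le\kappa(t)\le\bar\kappa$ for some $\bar\kappa<1$. Thus $tr(t)\ge t^{1-\bar\kappa}/M$ and $\omega\to0$. Write $\Lambda=L(u)/r$ and $E=E_\varepsilon(u)$.

Let $Y'$ and $Q'$ be the linear parts of $Y$ and $Q$. By (6),

$$\nabla f_\varepsilon(u)=\nabla L+Y'^\top\nabla\Theta(y)+\varepsilon Q'^\top q+r\nabla B(u).$$

Integrating $(B\text{-}GF)$ from $0$ to $t$ therefore gives the first-order condition for the concave problem (12), with $p$ as in (11). So $u(t)$ attains the supremum, and

$$tr\psi=\langle trz,u\rangle+\langle t\varepsilon\nu,Y(u)-\varepsilon\eta\rangle+\langle t\varepsilon\pi,Q(u)\rangle-tL(u)-D_h(u,u^0).\tag{14}$$

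Introduce the operator

$$\mathcal D\phi=\frac1r\frac d{dt}(tr\phi)=t\dot\phi+(1-\kappa(t))\phi.$$

By (11), $\mathcal Dz=-\nabla B(u)$ and $\mathcal D\pi=-q-\frac12\kappa(t)\pi$. When (14) is differentiated, the terms containing $\dot u\in\ker A$ cancel by the first-order condition. Since $\langle\nabla\Theta(y),y-\eta\rangle\ge\Theta(y)$, we obtain, for any fixed $a\in\mathbb R^n$,

$$\mathcal D(\psi-\langle z,a\rangle)\le\langle\nabla B(u),a-u\rangle-\frac{\Theta(y)}\varepsilon-\|q\|^2-\Lambda+\frac{\kappa(t)}2\langle\nu,\eta\rangle.\tag{15}$$

*Step 1: bounds in the mean.* Set

$$\mathcal E=\frac1{tr}\int_0^trE\,ds,\qquad\mathcal B=\frac1{tr}\int_0^tr\|\nabla B(u)\|\,ds,\qquad U=\psi-\langle z,a^0\rangle+\mathcal E+3\delta\mathcal B.$$

We have $\|z\|\le\mathcal B$, and the Cauchy–Schwarz inequality gives $\|\pi\|^2\le2\mathcal E$. Lemma 3.2(a) then yields, with a new constant $M_N$,

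$$U\ge N\|\nu\|+\delta\mathcal B+\tfrac12\mathcal E-M_N.\tag{16}$$

By (7) and (15), $\mathcal DU\le M+\|\eta\|\|\nu\|$. Combining this with (16),

$$t\dot U\le-\big(1-\kappa(t)-\|\eta\|/N\big)U+M+\|\eta\|M_N/N.$$

Choose $N$ with $\|\eta\|/N<1-\bar\kappa$. Then $U$ is bounded above. By (16), $p$, $\mathcal E$, $\mathcal B$ and $\psi$ are bounded.

*Step 2: pointwise bounds.* Put $H=rE=f_\varepsilon(u)-v-c_0\varepsilon$. Along the flow, $\langle\nabla f_\varepsilon(u),\dot u\rangle=-\langle\nabla^2h(u)\dot u,\dot u\rangle\le0$. Also $\partial_\varepsilon f_\varepsilon(u)=2\sum_{j\in J}1/y_j+2\varepsilon B(u)$. Hence

$$\dot H\le2\dot\varepsilon\sum_{j\in J}\Big(\frac1{y_j}-\sqrt{\mu_j}\Big).\tag{17}$$

In particular $\dot H\le c_0|\dot\varepsilon|$. If $0<\gamma\le\frac12$ and $s\in[(1-\gamma)t,t]$, then $\varepsilon(s)/\varepsilon(t)\le(t/s)^{1/2}\le1+\gamma$. Averaging over these $s$ gives

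$$H(t)\le\mathcal E(t)r(t)/\gamma+c_0\gamma\varepsilon(t).$$

With $\gamma=\sqrt{\varepsilon(t)}$ we find $\Theta(y)\le H/\varepsilon\to0$. Thus $y(t)\to\eta$.

We now use (17) more carefully. There is the identity

$$2\sum_{j\in J}\Big(\frac1{y_j}-\sqrt{\mu_j}\Big)=-\langle\nabla\Theta(y),\eta\rangle-\sum_{j\in J}\eta_j\Big(\frac1{y_j}-\sqrt{\mu_j}\Big)^2.$$

Because $y\to\eta$, the last sum is at most $2\Theta(y)\le2\varepsilon E$. Define

$$F=E+\tfrac12\kappa(t)\langle\nu,\eta\rangle,\qquad\text{so that}\qquad rF=H-\dot\varepsilon\langle t\varepsilon\nu,\eta\rangle.$$

Since $\frac d{dt}(t\varepsilon\nu)=-\nabla\Theta(y)$, the terms containing $\nabla\Theta$ cancel, and

$$\frac d{dt}(rF)\le2|\dot\varepsilon|\varepsilon E-t\varepsilon\ddot\varepsilon\langle\nu,\eta\rangle\le\frac rt(E+M).$$

Thus $t\dot F\le2E+M$. As $\int_{t/2}^tE\,ds/s\le2\mathcal E(t)\le M$, there is $s\in[t/2,t]$ with $F(s)\le M$. Integrating from $s$ to $t$ gives $F(t)\le M$. We conclude that

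$$E\le M\qquad\text{and}\qquad t\dot F\le M.\tag{18}$$

Hence $q$ and $B(u)$ are bounded, and Lemma 3.2(b) completes the proof of (i). The same lemma and (9), applied along convergent subsequences, give

$$\langle\nu,\eta\rangle+\langle\pi,q\rangle=2\Lambda+o(1).\tag{19}$$

*Step 3: selection in the mean.* Assume $\kappa(t)\to\kappa$, and let $\alpha=1-\kappa$ and $\beta=1-\kappa/2$. Choose a minimizer $(a,\bar q)$ of $\Phi_{\alpha,\beta}$. Put $\bar\sigma=\Sigma(a,\bar q)$ and $\bar\pi=-\bar q/\beta$, and define

$$d=q-\bar q,\qquad e=\pi-\bar\pi,\qquad V=\psi-\langle z,a\rangle-\langle\pi,\bar q\rangle+\bar\sigma,$$

$$\Gamma=\alpha\big(\Lambda-\bar\sigma-\langle\bar\pi,d\rangle\big)+B(u)-B(a)+\Theta(y)/\varepsilon.$$

Linearizing the quadratic term in (10) shows that $(a,\bar q)$ also minimizes $\Sigma(x,q)+B(x)/\alpha-\langle\bar\pi,q\rangle$. By Lemma 3.2(b), this gives $\liminf\Gamma\ge0$. The same lemma shows that, along any sequence of times on which $p$ converges to some $\bar p$,

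$$V\to\sigma^*(\bar p)+\sigma(a,\eta,\bar q)-\langle\bar p,(a,\eta,\bar q)\rangle\ge0.\tag{20}$$

So $\liminf V\ge0$.

From (15), (19), the formula for $\mathcal D\pi$ and the convexity of $B$,

$$t\dot V+\alpha V\le B(a)-B(u)-\Theta(y)/\varepsilon-\alpha(\Lambda-\bar\sigma)-\langle q+\tfrac\kappa2\pi,d\rangle+o(1).$$

Since $\bar q+\frac\kappa2\bar\pi=-\alpha\bar\pi$, the right-hand side equals $-\Gamma-\|d\|^2-\frac\kappa2\langle e,d\rangle+o(1)$. The formula for $\mathcal D\pi$ also gives $t\dot e=-d-\beta e+o(1)$. Therefore $W=V+\frac14\|e\|^2$ satisfies

$$t\dot W\le-\alpha V-\Gamma-\Big[\|d\|^2+\frac{1+\kappa}2\langle d,e\rangle+\frac\beta2\|e\|^2\Big]+o(1).$$

The bracket is positive definite, because $(1+\kappa)^2/4<1<2\beta$. The negative parts of $V$ and $\Gamma$ tend to zero. So there is $\gamma>0$ such that

$$t\dot W\le-\gamma W-|\Gamma|-\gamma\|d\|^2+o(1).$$

It follows that $W\to0$. Consequently

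$$V\to0,\qquad\pi\to\bar\pi,\qquad\int_{t/2}^t\big(|\Gamma|+\|d\|^2\big)\frac{ds}s\to0.\tag{21}$$

*Step 4: pointwise selection.* By (20) and (21), every cluster point of $p$ belongs to $\partial\sigma(a,\eta,\bar q)$. Thus (9) gives $\langle\nu,\eta\rangle\to2\bar\sigma-\langle\bar\pi,\bar q\rangle$, and (19) becomes

$$\Lambda-\bar\sigma=\tfrac12\langle\bar\pi,d\rangle+o(1).$$

Substitute this into $E$ and $\Gamma$, and use $\bar q=-\beta\bar\pi$ and $\frac12-\beta=-\frac\alpha2$. We get

$$E=\bar\sigma+B(a)+\tfrac12\|\bar q\|^2+\Gamma+\tfrac12\|d\|^2+o(1).$$

Hence $F=F^*+\Gamma+\frac12\|d\|^2+o(1)$ for a constant $F^*$.

Fix $c\in(\frac12,1)$. By (18), $F(t)\le F(s)+M\log(1/c)$ for $s\in[ct,t]$. Average over $s$, use (21), and let $c\to1$. This gives $\limsup F\le F^*$. Since $\liminf\Gamma\ge0$, we obtain $d\to0$ and $\Gamma\to0$.

Every cluster point $x$ of $u(t)$ therefore satisfies $\alpha(\Sigma(x,\bar q)-\bar\sigma)+B(x)-B(a)\le0$. So $(x,\bar q)$ minimizes $\Phi_{\alpha,\beta}$, which proves (ii).

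*Step 5: the converse.* Under the assumptions of (iii), let $u(t)\to x$. By (i), $x\in\operatorname{dom}B$. Put

$$\hat\alpha(t)=tr(t)\Big/\int_0^tr\,ds.$$

We have $\hat\alpha\le1$. Since $\frac d{dt}(tr)=(1-\kappa(t))r$ and $\int_0^\infty r=\infty$, we also have $\liminf\hat\alpha\ge1-\bar\kappa$.

By (11), $z(t)=-\nabla B(x)/\hat\alpha(t)+o(1)$. For each cluster value $\alpha$ of $\hat\alpha$, part (i) gives $-\nabla B(x)/\alpha\in\partial\Sigma(x)$, and so $x\in S_\alpha$. As these sets are disjoint, $\hat\alpha(t)$ has a limit $\alpha>0$. Finally,

$$\frac{d\log\hat\alpha}{d\log t}=1-\kappa(t)-\hat\alpha(t),$$

and the right-hand side is Lipschitz in $\log t$. If a function converges at infinity and has a Lipschitz derivative, then that derivative tends to zero. Hence $\kappa(t)\to1-\alpha$. □

## 4 Selection by the generalized barrier proximal algorithm

The exact form of the algorithm in [3, Section 4] generates points $x^k\in\mathcal F^0$, starting from $x^0=u^0$, such that

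$$\nabla h(x^k)-\nabla h(x^{k-1})+\lambda_k\nabla f_{\varepsilon_k}(x^k)\in\operatorname{Im}A^\top,\tag{22}$$

with stepsizes $\lambda_k>0$. Put $t_k=\lambda_1+\dots+\lambda_k$ and $r_k=\varepsilon_k^2$. Large steps make the proximal term small, but the next result shows that geometric growth need not remove its influence on the limit.

**Theorem 4.1.** *Assume $(H_P)$ and $(H_h)$. Let $\varepsilon_k$ decrease to $0$, and suppose that*

$$t_{k-1}/t_k\to\tau,\qquad\varepsilon_{k-1}/\varepsilon_k\to\rho<\infty,\qquad\tau\rho^2<1.$$

*Then any sequence $\{x^k\}\subset\mathcal F^0$ satisfying (22) is bounded, and its cluster points belong to $S_{\alpha,\beta}$, where*

$$\alpha=\frac{1-\tau\rho^2}{1-\tau},\qquad\beta=\frac{1-\tau\rho}{1-\tau}.$$

*In particular, they belong to $S_{1,1}$ if $\tau=0$ or $\rho=1$.*

*Proof.* Define $y_k,q_k,\Lambda_k,E_k,p_k,\psi_k,\mathcal E_k,\mathcal B_k,U_k$ as in Section 3, with $(t_k,\varepsilon_k,x^k)$ in place of $(t,\varepsilon,u)$, and with sums weighted by $\lambda_i$ in place of integrals. The sequence $t_kr_k$ grows at least geometrically, and $\log t_k\le\log(t_kr_k)+Mk$. Hence $\omega_k\to0$. Summing (22) shows that $x^k$ attains the supremum (12). Thus (14) and (16) hold for large $k$.

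Use $x^k$ as a competitor in the supremum defining $\psi_{k-1}$, and subtract the result from (14). The increment of $t_kr_k(\psi_k-\langle z_k,a^0\rangle)$ between $k-1$ and $k$ is then at most

$$\lambda_kr_k\Big[\langle\nabla B(x^k),a^0-x^k\rangle-\frac{\Theta(y_k)}{\varepsilon_k}-\|q_k\|^2-\Lambda_k\Big]+(\varepsilon_{k-1}-\varepsilon_k)t_{k-1}\varepsilon_{k-1}\langle\nu_{k-1},\eta\rangle.$$

By (7) and (16), for a constant $M_N'$,

$$U_k\le\frac{t_{k-1}r_{k-1}}{t_kr_k}\Big(1+\frac{\|\eta\|}N\Big)U_{k-1}+M_N'.$$

Choose $N$ with $\tau\rho^2(1+\|\eta\|/N)<1$. Then $U_k$, $p_k$ and $\mathcal E_k$ are bounded. Since $\lambda_k/t_k\to1-\tau>0$, the sequence $E_k\le t_k\mathcal E_k/\lambda_k$ is bounded too. Consequently $y_k\to\eta$, the $q_k$ are bounded, and the $x^k$ stay in a compact subset of $\operatorname{dom}B$. Lemma 3.2(b) applies along convergent subsequences.

To identify the cluster points we use averaged affine minorants, as in dual averaging [16]. Let $c_1=\tau\rho^2$ and $c_2=\tau\rho$, so that $0\le c_2\le c_1<1$. Starting from $\ell^1_0=\ell^2_0=0$, define

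$$\ell^1_k(x)=c_1\ell^1_{k-1}(x)+\frac{1-c_1}\alpha\big[B(x^k)+\langle\nabla B(x^k),x-x^k\rangle\big],$$

$$\ell^2_k(q)=c_2\ell^2_{k-1}(q)+\frac{1-c_2}\beta\big[\langle q_k,q\rangle-\tfrac12\|q_k\|^2\big].$$

These affine functions have bounded coefficients, and $\ell^1_k\le B/\alpha$ and $\ell^2_k\le\|\cdot\|^2/(2\beta)$. The definitions of $z_k$ and $\pi_k$ give

$$z_k=c_1z_{k-1}-(1-\tau)\nabla B(x^k)+o(1),\qquad\pi_k=c_2\pi_{k-1}-(1-\tau)q_k+o(1).$$

Hence $\nabla\ell^1_k+z_k\to0$ and $\nabla\ell^2_k+\pi_k\to0$. Set

$$\phi_k^-=\Lambda_k+\ell_k^1(x^k)+\ell_k^2(q_k),\qquad\phi_k^+=\Lambda_k+\frac{B(x^k)}\alpha+\frac{\|q_k\|^2}{2\beta},\qquad\phi^*=\min\Phi_{\alpha,\beta}.$$

Along any subsequence on which all these quantities converge, Lemma 3.2(b) shows that the limit of $(x^k,q_k)$ minimizes $\Sigma+\lim\ell^1_k+\lim\ell^2_k$, with minimum value $\lim\phi_k^-$. Applying this at the indices $k-1$ and $k$ gives

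$$\limsup\phi_k^-\le\phi^*\le\liminf\phi_k^+,\qquad\phi_{k-1}^-\le\Lambda_k+\ell^1_{k-1}(x^k)+\ell^2_{k-1}(q_k)+o(1).$$

The two brackets below are nonnegative and $c_2\le c_1$, so

$$\phi_k^+-\phi_k^-=c_1\Big[\frac{B(x^k)}\alpha-\ell^1_{k-1}(x^k)\Big]+c_2\Big[\frac{\|q_k\|^2}{2\beta}-\ell^2_{k-1}(q_k)\Big]\le c_1(\phi_k^+-\phi_{k-1}^-)+o(1).$$

Equivalently, $\phi_k^-\ge c_1\phi_{k-1}^-+(1-c_1)\phi_k^+-o(1)$. Taking lower limits gives $\phi_k^-\to\phi^*$. The same inequality then gives $\phi_k^+\to\phi^*$. Thus every cluster point of $(x^k,q_k)$ minimizes $\Phi_{\alpha,\beta}$. □

## 5 Some specializations

### 5.1 Polyhedra

Without curvature, the selected set does not depend on the weight. This covers the positive orthant and the simplex.

**Corollary 5.1.** *Assume $(H_P)$, $(H_h)$ and $(H_\varepsilon)$, with $\overline C$ polyhedral. Then $S_{\alpha,\beta}=\operatorname{Argmin}_SB$ for all $\alpha,\beta>0$. Every cluster point of $u(t)$ belongs to this set, provided that $\kappa(t)$ converges or $f$ is linear.*

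*Proof.* By Hoffman's error bound, a point of $K$ with $L=O(\varepsilon^2)$ lies within $O(\varepsilon^2)$ of $K\cap\{L=0\}$. Hence $\sigma$ vanishes on its domain. If $\Sigma(x',q)=0$ and $x\in S$, then for $0<s<1$,

$$\Sigma((1-s)x+sx',q)\le(1-s)\sigma(x,0,0)+s\,\sigma(x',\eta/s,q/s)=0.$$

Letting $s\to0$ gives $\Sigma(x,q)=0$. So $\Sigma$ is independent of $x\in S$, which proves the first assertion. If $\kappa(t)$ converges, Theorem 3.1(ii) applies.

If $f$ is linear, Lemma 3.2(b) and (19) give $\Lambda\to0$ and $\langle\nu,\eta\rangle\to0$. Take $a\in\operatorname{Argmin}_SB$, and put $V=\psi-\langle z,a\rangle$ and $\Gamma=B(u)-B(a)+\Theta(y)/\varepsilon$. Both have nonnegative lower limits, and

$$\mathcal DV\le-\Gamma+o(1),\qquad F=B(a)+\Gamma+o(1).$$

Since $1-\kappa(t)\ge1-\bar\kappa$, we get $V\to0$ and $\int_{t/2}^t|\Gamma|\,ds/s\to0$. As in Step 4, (18) then gives $\Gamma\to0$. □

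### 5.2 Second-order cone

We return to problem (2), with $\overline C$ the second-order cone in $\mathbb R^3$.

**Corollary 5.2.** *For problem (2), the central path converges to $x^*=(\frac14,\frac14,0)$. For every kernel satisfying $(H_h)$, every parameterization satisfying $(H_\varepsilon)$ and every $u^0\in\mathcal F^0$, the following hold.*

*(i) The trajectory converges if and only if $r$ is regularly varying.*

*(ii) If the index of regular variation is $-\kappa$, then the limit is $\frac s2(1,1,0)$, with $s$ given by (3). It equals $x^*$ if and only if $\kappa=0$.*

*Proof.* Use the coordinates $s=x_1+x_2$, $l=x_1-x_2$ and $x_3$. The cone is $\{s,l\ge0,\ sl\ge x_3^2\}$, and $f=l+x_3$. The only inequality active on all of $S$ is $-x_3\le0$. Thus

$$Y=x_3,\qquad\mu=\eta=1,\qquad L=l,\qquad B=\frac1{1-s}.$$

Hypothesis $(H_P)$ holds, with $\xi(y)$ given by $(s,l,x_3)=(\frac12,2y^2,y)$.

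On the cone $sl\ge x_3^2$, and equality can be attained for any $s>0$ and any $x_3$. So $\Sigma=1/s$ on $S$. The function $1/(1-s)+\alpha/s$ has the unique minimizer $s=\sqrt\alpha/(1+\sqrt\alpha)$, which is strictly increasing in $\alpha$. Apply Proposition 2.3 and Theorem 3.1(ii)–(iii). □

**Example 5.1.** The weight

$$r(t)=(t+1)^{-1/2}\exp\big(\tfrac14\sin\log(t+1)\big)$$

is decreasing and convex, and it satisfies $(H_\varepsilon)$. Its exponent is $\kappa(t)=\frac12-\frac14\cos\log(t+1)+o(1)$. Hence no trajectory converges, for any kernel satisfying $(H_h)$.

Nonconvergence also occurs for weights that vanish as slowly as one wishes. Let $\kappa$, as a function of $\log t$, be a sum of identical disjoint smooth bumps of height $\frac12$. Each bump multiplies $r$ by the same factor less than one, and the bumps can be placed arbitrarily far apart.

**Example 5.2.** Apply (22) to problem (2) with $\lambda_k=4^k$ and $r_k=2^{-k}$. Theorem 4.1 gives $\alpha=2/3$, so the iterates converge to the point $s=\sqrt6-2$. They miss $x^*$, even though $\lambda_kr_k\to\infty$ geometrically.

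**Remark 5.3 (the endpoint $\kappa=1$).** The slow weight tested in [3] is $1/(t+10)$, which lies just outside $(H_\varepsilon)$. For $h=-\log\Delta$, where $\Delta=sl-x_3^2$, it can be treated directly. The flow reads

$$\frac d{dt}\frac s\Delta=1,\qquad\frac d{dt}\frac l\Delta=\frac r{(1-s)^2},\qquad2\frac d{dt}\frac{x_3}\Delta=\frac r{x_3^2}-1.$$

Put $T=s/\Delta=t+T(0)$ and $w=x_3/\Delta=Tx_3/s>0$. Then

$$\frac1s+\frac{w^2}T=\frac l\Delta\ge\int_0^tr.$$

Assume $(H_\varepsilon)(a)$, $\int_0^\infty r=\infty$ and $tr(t)=o(\int_0^tr)$. Fix $s_0>0$. At any large time with $s\ge s_0$, the last display forces $x_3^2>r$. Then $w^2/T$ is decreasing, so $\frac d{dt}(1/s)\ge r$. Hence $s$ eventually stays below $s_0$. The trajectory therefore converges to the apex, in agreement with (3) at $\kappa=1$.

**Remark 5.4 (comparison with the Euclidean metric).** For problem (2), consider a locally absolutely continuous solution of the projected flow $\dot u\in-\nabla f_{\varepsilon(t)}(u)-N_{\overline C}(u)$, where $N_{\overline C}$ is the normal cone. If $(H_\varepsilon)(a)$ holds and $\int_0^\infty r=\infty$, then $u(t)\to x^*$. The argument follows [6].

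The central path is smooth, bounded and semialgebraic, so it has finite length. By convexity, $\chi=\|u-x(\varepsilon)\|$ satisfies

$$\chi\dot\chi\le-\big(f_\varepsilon(u)-\min_Kf_\varepsilon\big)+\chi\,\big\|\tfrac d{dt}x(\varepsilon)\big\|.$$

Thus $\chi$ converges and the gap in parentheses is integrable. The gap is then $o(r)$ along some sequence of times tending to infinity, and Proposition 2.3 gives $\lim\chi=0$. So the behavior in Corollary 5.2 is caused by treating the cone through a Hessian metric.

### 5.3 Semidefinite cone

Let $\overline C$ be the cone of positive semidefinite matrices, let $f$ be linear, and assume $(H_P)(a)$–$(c)$. By Slater's condition, $L(X)=\langle Z,X\rangle$ on $\mathcal A$ for some $Z\succeq0$. Choose an orthonormal basis in which $Z=\operatorname{diag}(0,Z_2)$ with $Z_2\succ0$. Let $\mathcal T$ be the space of symmetric matrices $D$ with $D_{22}=0$.

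**Proposition 5.5.** *Suppose that $D\mapsto(AD,Y'D)$ maps $\mathcal T$ onto $\mathbb R^m\times\mathbb R^J$, and that some $X\in S$ has $X_{11}\succ0$. Then $(H_P)(d)$ holds, and for every such $X$,*

$$\Sigma(X)=\min\big\{\operatorname{tr}(Z_2D_{12}^\top X_{11}^{-1}D_{12})\ \big|\ D\in\mathcal T,\ AD=0,\ Y'D=\eta\big\}.$$

*Proof.* The manifold $\mathcal M=\{W\mid W_{11}\succ0,\ W_{22}=W_{12}^\top W_{11}^{-1}W_{12}\}$ lies in $\overline C$ and has tangent space $\mathcal T$ at $X$. Remark 2.1 gives $(H_P)(d)$. By the implicit function theorem, each admissible $D$ is the velocity at $X$ of a smooth curve in $\mathcal M\cap\mathcal A$. Evaluating $L/\varepsilon^2$ on this curve proves the inequality $\le$.

Conversely, let $X^k\to X$ give a recovery sequence. Then $X^k_{22}=O(\varepsilon_k^2)$, and

$$X^k_{22}\succeq(X^k_{12})^\top(X^k_{11})^{-1}X^k_{12}.$$

Hence $X^k_{12}/\varepsilon_k$ is bounded, and along a subsequence it converges to some $D_{12}$. The image under $(A,Y')$ of the matrices supported in the first diagonal block is a closed subspace. So $D_{12}$ can be completed to an admissible $D$. The displayed matrix inequality now gives $\ge$. □

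## 6 Concluding remarks

The inverse barrier has a particular role in these results. In (6), the inactive constraints and the curvature of $\overline C$ both contribute at order $\varepsilon^2$, so a constant factor between them changes the selected point. Other barriers, and programs violating $(H_P)(d)$, can lead to different orders and are not covered here.

We have treated the endpoint $\kappa=1$ only for the example and kernel of Remark 5.3. In the discrete case, Theorem 4.1 covers neither bounded stepsizes nor inexact iterations.

Finally, the proof uses the fact that the Hessian of the Lagrangian is constant. For a general convex objective, or for nonlinear constraints active on all of $S$, this Hessian may vary along the optimal set. The two factors $1-\kappa$ and $1-\kappa/2$ need not then fit into a single function such as (10). We do not know whether, for such nondegenerate programs, a power weight $(t+1)^{-\kappa}$ with $0<\kappa<1$ always gives a convergent trajectory.
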